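# A short proof of the error estimates for the approximate Prony method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Potts and Tasche analyzed a Prony-type method that recovers a real exponential sum from $2N+1$ samples with bounded noise. Their main estimates bound the Prony polynomial at the true frequencies and the error of the coefficients computed by weighted least squares. We give short, self-contained proofs of both. The separation of the frequencies enters through one lemma, proved by applying Parseval's identity to a sum of disjoint cosine bumps and to its derivative. No kernel estimate, eigenvalue localization, Poisson summation or extremal function is needed. The coefficient estimate is obtained with smaller constants, provided that the true and the computed frequencies each have separation distance at least $2\pi/(N+1)$. The original theorem requires separation greater than $\pi^2/N$.

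*Key words:* exponential sum, approximate Prony method, Vandermonde-type matrix, weighted least squares, Ingham inequality.

*AMS Subject Classifications:* 65T40, 42C15, 65F20, 94A12.

## 1. Introduction

Let
$$f(x)=\sum_{j=-M}^{M}\rho_j\,e^{i\omega_jx},\qquad 0=\omega_0<\omega_1<\dots<\omega_M<\pi,$$
where $\omega_{-j}=-\omega_j$ and $\rho_{-j}=\bar\rho_j\neq0$. The *separation distance* $q$ is the least distance modulo $2\pi$ between two of the $2M+1$ frequencies. For some $N\ge 2M+1$, we observe the real numbers
$$\tilde h_k=h_k+e_k,\qquad h_k=f(k),\quad |e_k|\le\varepsilon_1\qquad(k=0,\dots,2N),$$
and wish to recover the frequencies and the coefficients. We write $\mathbf h$ and $\tilde{\mathbf h}$ for the exact and noisy data vectors, $\boldsymbol\rho$ for the coefficient vector, and $\|\cdot\|$ for the Euclidean norm. For an integer $n>M$, put
$$\mathbf V_n:=(e^{ik\omega_j})_{k=0,\,j=-M}^{2n-2,\,M},\qquad \mathbf D_n:=\operatorname{diag}\Big(1-\frac{|k|}{n}\Big)_{k=1-n}^{n-1},\qquad \mathbf L_n:=(\mathbf V_n^H\mathbf D_n\mathbf V_n)^{-1}\mathbf V_n^H\mathbf D_n .$$
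The first $2M+1$ rows of $\mathbf V_n$ form an invertible Vandermonde matrix, so $\mathbf L_n$ exists and $\mathbf L_n\mathbf V_n=\mathbf I$.

The approximate Prony method of D. Potts and M. Tasche [1], which builds on work of G. Beylkin and L. Monzón [2], has two stages. The main results of [1] are one error estimate for each stage.

The first stage uses the Hankel matrix
$$\tilde{\mathbf H}=(\tilde h_{k+l})_{k,l=0}^{2N-L,\,L}=\mathbf H+\mathbf E,$$
where $L$ is even, $2M+1\le L\le N$, and $\mathbf H,\mathbf E$ are formed from $h_k,e_k$ in the same way. Let $\tilde{\mathbf u}\in\mathbb R^{L+1}$ be a unit right singular vector for a singular value $\tilde\sigma\in(0,\varepsilon_2]$. The frequencies are read from the zeros of $\tilde P(z):=\sum_{l=0}^L\tilde u_lz^l$. Theorem 4.4 of [1] states that
$$S:=\sum_{j=-M}^M|\rho_j|^2\,|\tilde P(e^{i\omega_j})|^2\le(\varepsilon_2+\|\mathbf E\|_2)^2\,\|\mathbf L_{N+1-L/2}\|_2^2. \tag{1.1}$$
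(In [1] the equal terms with indices $\pm j$ are combined.) For $N>\pi^2/q+L/2$, Corollary 4.6 of [1] gives the explicit form
$$S\le\frac{3}{2N-L+2}\,\big(\varepsilon_2+(N+1)\varepsilon_1\big)^2, \tag{1.2}$$
and the qualitative conclusion that $\tilde P$ has zeros near the points $e^{i\omega_j}$.

The second stage starts from computed frequencies $\tilde\omega_j$ $(j=-M,\dots,M)$, ordered and symmetric like the $\omega_j$. Let $\tilde q,\tilde{\mathbf V}_n,\tilde{\mathbf L}_n$ be the corresponding quantities. The computed coefficient vector is the weighted least squares solution $\tilde{\boldsymbol\rho}:=\tilde{\mathbf L}_{N+1}\tilde{\mathbf h}$. If $|\tilde\omega_j-\omega_j|\le\delta$ for all $j$ and $N\min\{q,\tilde q\}>\pi^2$, then Theorem 5.2 of [1] states that
$$\|\boldsymbol\rho-\tilde{\boldsymbol\rho}\|\le\sqrt{(6N+6)(2M+1)}\;\|\mathbf h\|\,\delta+\sqrt3\,\varepsilon_1. \tag{1.3}$$

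Estimate (1.1) is a matter of linear algebra. The difficulty in (1.2) and (1.3) is to bound $\mathbf V_n$ and $\mathbf D_n^{1/2}\mathbf V_n$ from below. In [1], as in [3], this is done with the Fejér kernel and Gershgorin's theorem. Later studies of Prony's method [4, 5, 6] use inequalities of the type introduced by A. E. Ingham [7]; see [8, 9] for expositions. Sharper bounds for $\mathbf V_n$ come from the extremal functions of Beurling and Selberg [10, 11], and a recent approach through periodic nonuniform sampling treats clustered frequencies [12].

Our proof places a cosine bump at each frequency. Separation means that the bumps do not overlap, so the $L^2$ norms of their sum and of its derivative are known exactly. Parseval's identity then gives both lower bounds. The closest earlier argument is the proof of Ingham's inequality in [8], [9, Proposition 2.2] and [6, Remark 2.2 and Theorem 2.4], from which we take the cosine window and the use of its derivative. Applying Parseval's identity to a sum of translated windows is a device of P. X. Gallagher [13]. Controlling low frequencies by an $L^1$ norm and high frequencies by a derivative is familiar from Nash's inequality [14]. Our contribution is the short route to (1.2) and (1.3) that results from combining these ideas.

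Section 2 contains the lemma. Section 3 proves (1.1) and (1.2) and locates the zeros of $\tilde P$. Section 4 proves (1.3) and is independent of Section 3. In Section 5 we compare the argument with earlier ones. None of the cited results is used in the proofs.

## 2. Vandermonde-type matrices with separated frequencies

**Lemma 2.1** *Let $n$ be an integer with $nq\ge2\pi$. Then every $\mathbf r\in\mathbb C^{2M+1}$ satisfies*
$$\|\mathbf D_n^{1/2}\mathbf V_n\mathbf r\|^2\ge\frac{\pi^2n}{16}\,\|\mathbf r\|^2,\qquad \|\mathbf V_n\mathbf r\|^2\ge\frac{3\pi^2n}{32}\,\|\mathbf r\|^2. \tag{2.1}$$

*Proof.* Put $s_j:=r_je^{i(n-1)\omega_j}$ and $g_k:=\sum_js_je^{ik\omega_j}$. The entries of $\mathbf V_n\mathbf r$ are the numbers $g_k$ with $|k|<n$. The arcs $|x-\omega_j|<\pi/n$ of $\mathbb R/2\pi\mathbb Z$ are disjoint. Define
$$G(x):=s_j\cos\frac{n(x-\omega_j)}{2}$$
on the $j$th arc, and $G(x):=0$ elsewhere. Its Fourier coefficients satisfy
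$$c_k:=\frac1{2\pi}\int_{-\pi}^{\pi}G(x)e^{ikx}\,dx=\frac{g_k}{2\pi}\int_{-\pi/n}^{\pi/n}\cos\frac{nx}2\;e^{ikx}\,dx,\qquad\text{so}\quad |c_k|\le\frac{2}{\pi n}\,|g_k| .$$

Since $G$ is continuous and piecewise $C^1$, the coefficients of $G'$ are $-ikc_k$. Both $\cos^2(nx/2)$ and $\sin^2(nx/2)$ have integral $\pi/n$ over $|x|<\pi/n$. Parseval's identity for $G$ and $G'$ therefore reads
$$\sum_{k\in\mathbb Z}|c_k|^2=\frac{\|\mathbf r\|^2}{2n},\qquad \sum_{k\in\mathbb Z}\Big|\frac kn\Big|^2|c_k|^2=\frac14\cdot\frac{\|\mathbf r\|^2}{2n}.$$
The Cauchy–Schwarz inequality gives $\sum_k|k/n|\,|c_k|^2\le\frac12\cdot\frac{\|\mathbf r\|^2}{2n}$. Thus, for $p=1,2$,
$$(1-2^{-p})\,\frac{\|\mathbf r\|^2}{2n}\le\sum_{k\in\mathbb Z}\Big(1-\Big|\frac kn\Big|^p\Big)|c_k|^2\le\frac4{\pi^2n^2}\sum_{|k|<n}\Big(1-\Big|\frac kn\Big|^p\Big)|g_k|^2, \tag{2.2}$$
because the terms with $|k|\ge n$ are nonpositive. The cases $p=1$ and $p=2$ give the two assertions. ∎

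## 3. Estimation of the frequencies

We keep the notation of the first stage. As in [1], the starting point is a factorization of $\mathbf H\tilde{\mathbf u}$.

**Theorem 3.1** (cf. [1, Theorem 4.4 and Corollary 4.6]) *Let $L$ be even with $2M+1\le L\le N$, and put $n:=N+1-L/2$. Let $\tilde{\mathbf u}$ be a unit right singular vector of $\tilde{\mathbf H}$ for a singular value $\tilde\sigma\le\varepsilon_2$. Then (1.1) holds. If in addition $nq\ge2\pi$, then*
$$S\le\frac{64}{3\pi^2}\cdot\frac{\big(\varepsilon_2+(N+1)\varepsilon_1\big)^2}{2N-L+2}. \tag{3.1}$$

*Proof.* Put $r_j:=\rho_j\tilde P(e^{i\omega_j})$, so that $S=\|\mathbf r\|^2$. From $\sum_lh_{k+l}\tilde u_l=\sum_jr_je^{ik\omega_j}$ we get $\mathbf H\tilde{\mathbf u}=\mathbf V_n\mathbf r$. Hence
$$\|\mathbf V_n\mathbf r\|=\|\tilde{\mathbf H}\tilde{\mathbf u}-\mathbf E\tilde{\mathbf u}\|\le\varepsilon_2+\|\mathbf E\|_2 .$$
Now $\mathbf r=\mathbf L_n\mathbf V_n\mathbf r$ gives (1.1). The second inequality in (2.1) gives (3.1), since
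$$\|\mathbf E\|_2\le\|\mathbf E\|_F\le\sqrt{(L+1)(2N-L+1)}\;\varepsilon_1\le(N+1)\,\varepsilon_1 .\qquad∎$$

The condition $N>\pi^2/q+L/2$ implies $nq>2\pi$, and $64/(3\pi^2)<3$. Thus (3.1) contains (1.2). The assertion about the zeros follows, in explicit form, by factoring $\tilde P$.

**Corollary 3.2** *Let $\tilde P$ be as in Theorem 3.1. If $\tau:=|\tilde P(e^{i\omega_j})|^{1/L}<1$, then $\tilde P$ has a zero within distance $2\tau/(1-\tau)$ of $e^{i\omega_j}$.*

*Proof.* The mean of $|\tilde P|^2$ on the unit circle is $\|\tilde{\mathbf u}\|^2=1$, so $|\tilde P(\zeta)|\ge1$ for some $\zeta$ with $|\zeta|=1$. In particular, $\tilde P$ is not constant. Let $d$ be the distance from $e^{i\omega_j}$ to the nearest zero; we may assume $d>0$. Each zero $w$ satisfies $|\zeta-w|\le(1+2/d)\,|e^{i\omega_j}-w|$. Multiplying over the at most $L$ zeros gives $1\le(1+2/d)^L\tau^L$, which is the claim. ∎

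By (1.1), $\tau\to0$ as $\varepsilon_1,\varepsilon_2\to0$ with $f$, $N$ and $L$ fixed.

**Remark 3.3** The only other theorem in [1] is its Theorem 3.1, a representation formula adapted from [2]. It is not needed for (1.1)–(1.3). For completeness we condense its proof, with no claim to a new idea. Here $L\le N$ need not be even.

Let $\tilde{\mathbf H}\tilde{\mathbf u}=\tilde\sigma\tilde{\mathbf v}$ with unit vectors $\tilde{\mathbf u},\tilde{\mathbf v}$ and $0<\tilde\sigma\le\varepsilon_2$. Suppose that $\tilde P$ has $L$ distinct zeros $z_1,\dots,z_L$. For $K>2N$ and $\xi:=e^{2\pi i/K}$, put
$$\hat u_l:=\tilde P(\xi^l),\qquad \hat v_l:=\sum_{k=0}^{2N-L}\tilde v_k\xi^{-kl},\qquad d_k:=\frac1K\sum_{l=0}^{K-1}\frac{\hat v_l}{\hat u_l}\,\xi^{kl},$$
where the quotient is read as $1$ if $\hat u_l=0$. (The sign and upper summation limit in [1, (3.4)] must be corrected to give this $\hat u_l$.) Assume that $\hat v_l=0$ whenever $\hat u_l=0$, which the proof in [1] uses without justification.

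Discrete Fourier inversion gives $\sum_m\tilde u_md_{k+m}=\tilde v_k$ for $0\le k\le2N-L$. Hence $y_k:=\tilde h_k-\tilde\sigma d_k$ satisfies $\sum_m\tilde u_my_{k+m}=0$ in this range, as does every sequence $\sum_\nu a_\nu z_\nu^k$. Exactly one vector $(a_\nu)$ matches $y_0,\dots,y_{L-1}$. Since $\tilde u_L\ne0$, the recurrence yields
$$\tilde h_k=\sum_{\nu=1}^La_\nu z_\nu^k+\tilde\sigma d_k\qquad(k=0,\dots,2N).$$
If $|\hat v_l|\le\gamma|\hat u_l|$ for all $l$, the assumption above holds automatically. The discrete Parseval identity then gives first $\gamma\ge1$ and next $\sum_{k=0}^{K-1}|d_k|^2\le\gamma^2$. Consequently $|h_k-\sum_\nu a_\nu z_\nu^k|\le\varepsilon_1+\gamma\varepsilon_2$ for $k=0,\dots,2N$. □

## 4. Sensitivity of the coefficients

We treat the frequency errors as additional noise in the samples. This noise is measured in the norm that the least squares problem minimizes, so that fitting cannot enlarge it.

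**Theorem 4.1** (cf. [1, Theorem 5.2]) *Suppose that $|\tilde h_k-h_k|\le\varepsilon_1$ for $k=0,\dots,2N$, that $|\tilde\omega_j-\omega_j|\le\delta$ for $j=-M,\dots,M$, and that $(N+1)\min\{q,\tilde q\}\ge2\pi$. Then $\tilde{\boldsymbol\rho}=\tilde{\mathbf L}_{N+1}\tilde{\mathbf h}$ satisfies*
$$\|\boldsymbol\rho-\tilde{\boldsymbol\rho}\|\le\frac{16}{\pi^2}\sqrt{(2N+2)(2M+1)}\;\|\mathbf h\|\,\delta+\frac4\pi\,\varepsilon_1. \tag{4.1}$$

*Proof.* 1. Put $n:=N+1$ and omit this index from the matrices. Let
$$\|\mathbf x\|_w^2:=\frac1n\,\mathbf x^H\mathbf D\mathbf x=\sum_{k=0}^{2N}w_k|x_k|^2,\qquad w_k:=\frac{n-|k-N|}{n^2}.$$
The matrix $\tilde{\mathbf V}\tilde{\mathbf L}$ is the orthogonal projector onto the range of $\tilde{\mathbf V}$ for this norm. Lemma 2.1, applied to the computed frequencies, therefore gives
$$\frac\pi4\,\|\boldsymbol\rho-\tilde{\boldsymbol\rho}\|\le\|\tilde{\mathbf V}(\boldsymbol\rho-\tilde{\boldsymbol\rho})\|_w=\|\tilde{\mathbf V}\tilde{\mathbf L}(\tilde{\mathbf V}\boldsymbol\rho-\tilde{\mathbf h})\|_w\le\|\tilde{\mathbf V}\boldsymbol\rho-\tilde{\mathbf h}\|_w .$$

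2\. The $k$th entry of $\tilde{\mathbf V}\boldsymbol\rho-\tilde{\mathbf h}$ has modulus
$$\Big|\sum_j\rho_j\big(e^{ik\tilde\omega_j}-e^{ik\omega_j}\big)-e_k\Big|\le k\,\delta\sqrt{2M+1}\,\|\boldsymbol\rho\|+\varepsilon_1 .$$
The weights sum to $1$ and are symmetric about $N$, so $\sum_kk^2w_k\le2N\sum_kkw_k=2N^2\le 2n^2$. By the triangle inequality,
$$\|\tilde{\mathbf V}\boldsymbol\rho-\tilde{\mathbf h}\|_w\le n\,\delta\sqrt{2(2M+1)}\,\|\boldsymbol\rho\|+\varepsilon_1 .$$
Finally, Lemma 2.1 for the true frequencies gives $\frac\pi4\|\boldsymbol\rho\|\le\|\mathbf h\|_w\le\|\mathbf h\|/\sqrt n$. Substituting this proves (4.1). ∎

The condition $N\min\{q,\tilde q\}>\pi^2$ implies the separation hypothesis of Theorem 4.1, and $4/\pi<16/\pi^2<\sqrt3$. Hence (4.1) contains (1.3).

**Example 4.2** Take $\delta=0$ and $e_k=\varepsilon_1$ for all $k$. The data are then exact samples of $f+\varepsilon_1$, so $\|\boldsymbol\rho-\tilde{\boldsymbol\rho}\|=\varepsilon_1$. Thus the factor $4/\pi\approx1.27$ in (4.1) cannot be replaced by a number below $1$. □

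## 5. Comparison with earlier proofs

*The proof in [1].* The lower bound is obtained there by computing the entries of $\mathbf V^H\mathbf D\mathbf V$, inserting the closed form of the Fejér kernel, and applying Gershgorin's theorem. The row sums are estimated by ordering the frequencies around each node and summing $\sum j^{-2}$. Theorem 5.2 then needs a bound for the norm of the left inverse and an estimate of $\|\mathbf V-\tilde{\mathbf V}\|_F$, which rests on a Taylor inequality for the Dirichlet kernel. The zeros of $\tilde P$ are located by a separate perturbation lemma for $\ker\mathbf H$.

None of these steps occurs above. Disjoint bumps have no cross terms to estimate, and the perturbation argument uses only a projection and $|e^{ia}-e^{ib}|\le|a-b|$. We bypass the two-sided Lemma 4.1 of [1] and do not reprove it. For $nq>\pi^2$ its lower constant is at least $2/3$, slightly better than our $\pi^2/16$. The constants in (4.1) are nevertheless smaller, because the residual is kept in the weighted norm.

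*Proofs by Ingham's method.* In [6, 9], an auxiliary kernel is built from convolutions of a window and of its derivative. One checks its support, its value at zero, and the sign and decay of its Fourier transform. The squared exponential sum is then expanded into a double sum and evaluated by Poisson summation or Fourier inversion.

The case $p=2$ of (2.2) is the inequality underlying that argument, and we do not claim it as new. Leaving the square unexpanded removes the auxiliary kernel, its verification and the summation formula. It also lets one application of Cauchy–Schwarz produce the weight $1-|k|/n$, which is exactly the weight of the algorithm.

*Proofs by extremal functions.* The bounds in [10, 11] are sharper than the second inequality in (2.1), but they rely on the construction of the Beurling–Selberg functions. They also concern the unweighted matrix. Since $\mathbf D\le\mathbf I$, a further argument is needed to pass to the weighted problem.

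Altogether, the error analysis of both stages of the method reduces to the single chain of inequalities (2.2), followed by elementary linear algebra.
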